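# Margins Are Sketches: A Short Proof of Optimal Fact Storage in Hebbian MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Garcia et al. (2026) showed that a bilinear MLP with random features and a Hebbian readout stores $F$ facts in $\Theta(F\log F)$ parameters. Its decoding margin is constant, so it tolerates the inexact queries it receives inside a Transformer. Their proof rests on more than twenty-five supporting statements, including Gaussian hypercontractivity, a net argument, and several sub-Weibull and chi-square tail bounds. We give a short, self-contained proof for the same construction, with the same error terms and failure probability. Key to our proof is that each margin is a *sketch of a single matrix* that does not involve the random features. Two applications of one elementary moment inequality then give the margin bound, under weaker hypotheses than before. We also recover the guarantee for noisy queries, and show that it can be made uniform over all queries in a ball around each key.

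## 1 Introduction

Large language models recall a great deal of factual knowledge, and much of it appears to be held in their MLP layers as key–value associations (Geva et al., 2021). Explicit weight constructions help explain how few parameters this can take. Nichani et al. (2025) came within polylogarithmic factors of the information-theoretic limit. Garcia et al. (2026) reached that limit with a closed-form *Hebbian MLP*. For $F$ facts with isotropic embeddings in dimension $d$, and hidden width $m$, they prove that its decoding margin satisfies

$$\gamma_{\min}\ \ge\ 1-C\sqrt{\frac{F\log F}{md}}.$$

From this they derive their main result (their Theorem 5.2): a Transformer block with bounded attention noise stores $F$ facts using $\Theta(F\log F)$ MLP parameters.

The construction is simple, but its analysis is long. It controls the squared norm of each column of a random kernel matrix. The entries of a column are heavy-tailed and dependent, since they share the same features, and the optimal rate leaves no logarithm to spare.

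Our core observation is that this matrix need not be studied at all. If we sum over facts *before* summing over hidden units, each margin becomes an average of $m$ terms that are independent given the embeddings. This leads to the following results.

- **Margins are sketches (Section 3).** Each margin is an unbiased estimate of a quadratic form in one $d\times d$ matrix. The error is governed by the Frobenius norm of that matrix. One scalar moment bound controls both the form and the norm.
- **Optimal margin and capacity (Section 4).** We recover every term of the margin bound of Garcia et al. Our bound is two-sided and needs no upper limit on the width.
- **Noisy queries in Transformers (Section 5).** We recover their main result. The same computation also covers worst-case queries near each key.

In summary, the margin bound follows from two short lemmas. Beyond these, its proof uses only Gaussian moments and the inequalities of Hölder, Minkowski and Markov.

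## 2 Preliminaries

### 2.1 Formalizing Fact Storage

We store $F\ge2$ facts $k_t\mapsto v_t$, with keys and values in $\mathbb R^d$. The embeddings are *isotropic* if all $2F$ vectors are independent and uniform on the unit sphere. Any other fixed bijection between keys and values reduces to this one by relabeling.

**Definition 2.1 (Margin).** For a model $H:\mathbb R^d\to\mathbb R^d$, a query $q$, and $i\ne j$, let

$$\gamma_{ij}(q):=\langle v_i-v_j,H(q)\rangle,\qquad \gamma_{ij}:=\gamma_{ij}(k_i),\qquad \gamma_{\min}:=\min_{i\ne j}\gamma_{ij}.$$

The model *stores* the facts if $\gamma_{\min}>0$.

There are $F!$ bijections, so a model class that can store each of them needs $\Omega(F\log F)$ parameters of constant bit length. Following Garcia et al., we call this rate optimal, and we count real-valued parameters in upper bounds.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random scalar, vector or matrix $Y$, we set $\|Y\|_s:=(\mathbb E|Y|^s)^{1/s}$. The symbol $\lesssim$ hides an absolute constant.

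### 2.2 Model Class

Let $A,G\in\mathbb R^{m\times d}$ have rows $a_r,b_r\sim N(0,I_d)$, independent of each other and of the embeddings. The Hebbian MLP is

$$H(x)=B\phi(x),\qquad \phi(x)=\frac{Ax\odot Gx}{\sqrt m},\qquad B=\sum_{t=1}^F v_t\,\phi(k_t)^\top .$$

It has $W=3md$ parameters. Equivalently,

$$H(q)=\sum_{t=1}^F v_t\,K(k_t,q),\qquad K(x,q):=\frac1m\sum_{r=1}^m\langle a_r,x\rangle\langle b_r,x\rangle\langle a_r,q\rangle\langle b_r,q\rangle. \tag{1}$$

This is the normalization used in the formal margin theorems of Garcia et al.

### 2.3 Related Work

The closest works are Garcia et al. (2026) and Ahle and Knudsen (2019). The construction and the theorem are due to Garcia et al., and theirs is the only earlier proof we know. We keep their device of grouping the competitor's term with the signal, and their expansion of the noisy margin. Ahle and Knudsen (see also Ahle et al., 2020) analyze product feature maps such as $\phi$, which go back to Kar and Karnick (2012). Our bound on the sketching error is the inner-product form of their argument. Lemma 3.2 is essentially their Corollary 2, which they deduce from Latała (1997); we prove it directly.

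Two other ingredients are classical. Measuring a Euclidean norm along a random direction underlies Gordon's (1969) computation of $p$-summing constants; see also Latała and Nayar (2019). Bounding a random matrix series by expanding a trace goes back to Tomczak-Jaegermann (1974). Our contribution is the reduction that makes these few tools sufficient. We prove each of them in the form we use.

Hoover et al. (2024) and Zhang et al. (2026) also compare random-feature memories with their exact-kernel limits, for other kernels and retrieval criteria. Dugan et al. (2025) reach the optimal parameter count for some embeddings with a different, encoder–decoder construction. Barnfield et al. (2026) study sharp thresholds for linear memories.

## 3 MLPs, Sketches, and Margins

We make two observations. The first separates the randomness of the features from that of the embeddings. The second handles both with the same inequality.

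### 3.1 Margins Are Sketches

> **Key Result: each margin is a sketch of one matrix.**
>
> **Proposition 3.1.** Fix any embeddings and any $i\neq j$, and let
> $$M:=\sum_{t=1}^F\langle v_i-v_j,v_t\rangle\,k_tk_t^\top .$$
> Then
> $$\gamma_{ij}=\frac1m\sum_{r=1}^m\langle a_r,k_i\rangle\langle b_r,k_i\rangle\;a_r^\top Mb_r, \tag{2}$$
> and the $m$ summands are i.i.d. with mean $k_i^\top Mk_i$.

*Proof.* Exchange the sums over $t$ and $r$ in (1). For the mean, use $\mathbb E[\langle a_r,k_i\rangle a_r]=\mathbb E[\langle b_r,k_i\rangle b_r]=k_i$ and independence. ∎

### 3.2 One Moment Inequality Governs the Margin

**Lemma 3.2 (Moments of sums).** Let $1\le\theta\le2$. Let $X_1,\dots,X_n$ be independent and centered, with $\|X_t\|_s\le\sigma s^\theta$ for all $t$ and all integers $s\ge2$. Then for every even $p\ge2$,

$$\Big\|\sum_{t=1}^nX_t\Big\|_p\lesssim\sigma\big(\sqrt{np}+p^\theta\big).$$

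See Appendix A.4 for the proof.

We use the lemma twice, with $p$ of order $\log F$. Applied to the sum over hidden units, it places $\gamma_{ij}$ within about $|M|\sqrt{p/m}$ of $k_i^\top Mk_i$. Applied to the sum over facts, it bounds $x^\top Rz$ for unit vectors $x,z$, where $R$ is the cross-talk part of $M$. Taking $x=z=k_i$ shows that $k_i^\top Mk_i$ is close to $1$.

It remains to bound $|R|$. Adding up the moment bounds on the entries of $R$ would lose a factor $\sqrt p$, and would give only $W=O(F\log^2F)$. We instead take $x$ to be a *random* direction. The $L_p$ norm of a random projection contains its own factor $\sqrt p$, and the two factors cancel.

## 4 Margin and Storage Capacity Analysis

### 4.1 Margin Scaling

> **Key Result: the margin scales at the optimal rate.**
>
> **Theorem 4.1 (Margin scaling, informal).** Let $L\asymp\log(F/\delta)$. For isotropic embeddings with $d\ge L$ and $m\ge L^3$, with probability at least $1-\delta$,
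> $$\max_{i\ne j}|\gamma_{ij}-1|\ \lesssim\ \underbrace{\sqrt{\frac Ld}+\sqrt{\frac{FL}{d^3}}}_{\text{exact quadratic kernel}}\ +\ \underbrace{\sqrt{\frac Lm}+\sqrt{\frac{FL}{md}}}_{\text{sketching error}}.$$
>
> The formal statement and proof are in Appendix A.3.

These are the four error terms of the formal margin theorem of Garcia et al. (their Appendix B.8.4). That theorem assumes $F\ge2L$ and $L^3\le m\le d^2/L$. These conditions force $d\ge L^2$, so they imply ours.

### 4.2 Fact-Storage Capacity

When $m\le d^2$ and $m,d\le F$, the last term dominates the other three. Hence

$$\gamma_{\min}\ge1-C\sqrt{\frac{F\log(F/\delta)}{md}},$$

which is their Theorem 4.1. The right side is positive once $md$ exceeds a constant multiple of $F\log(F/\delta)$, which is their Corollary 4.4.

## 5 Fact-Storing MLPs within Transformers

Inside a Transformer, the MLP receives an attention output in place of the exact key. Garcia et al. model this by queries within distance $\varepsilon$ of their keys, and call $\varepsilon$ the *attention noise ceiling*. We write $\Lambda$ for the Lipschitz constant that they call $L_{\mathrm{bil}}$.

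> **Key Result: optimal capacity survives bounded attention noise.**
>
> **Theorem 5.1 (Transformer block capacity, informal).** Fix $c_0\in(0,1)$. For isotropic embeddings, the Hebbian MLP attains margin $c_0$ with $W=\Theta(F\log F)$ parameters. It retains margin $c_0/2$ on noisy queries provided that
> $$\varepsilon\lesssim\frac{c_0}{\Lambda}\sqrt{\frac d{F\log F}}.$$
>
> The formal statement, including the parameter range, and the proof are in Appendix A.5.

## 6 Discussion

We have reproved the isotropic margin, capacity and noise-robustness theorems for Hebbian MLPs. The original argument needs separate estimates for diagonal kernel entries, off-diagonal entries, column energies, value energies and key–value couplings. Identity (2) replaces all of them by one quadratic form and one Frobenius norm.

We have not revisited the other results of Garcia et al., such as the bounds for arbitrary embeddings and for finite precision, which the main theorem does not use. Our sketching estimate (7) does hold for arbitrary unit keys and arbitrary values. For anisotropic embeddings, it therefore reduces the margin to the quantities $k_i^\top Mk_i$ and $|M|$, which can be computed before any features are drawn.

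## Appendix A Theory

### A.1 Setup

Throughout, the embeddings are isotropic and $H$ is given by (1). Fix $\delta\in(0,1)$ and a constant $C_0\ge2$, and set

$$L:=\log(C_0F^2/\delta)>2.$$

Let $p$ be the least even integer with $p\ge L$, so that $p\le2L$.

**From moments to probability.** Markov's inequality gives $\mathbb P(|Z|>e\|Z\|_p)\le e^{-p}\le\delta/(2F^2)$. An $L_p$ bound for each pair $i\ne j$ therefore holds, up to a factor $e$, for all pairs at once with probability at least $1-\delta/2$.

**Coordinates.** Let $Y_\ell$ be the coordinates of a random vector $Y$, or the columns of a random matrix $Y$. For $s\ge2$, Minkowski's inequality in $L_{s/2}$ gives

$$\|Y\|_s^2\le\sum_\ell\|Y_\ell\|_s^2. \tag{3}$$

**Projections.** Let $g\sim N(0,I_d)$. Then $u:=g/|g|$ is uniform on the sphere and independent of $|g|$. So for even $s$,

$$\mathbb Eg_1^s=(s-1)!!,\qquad \mathbb Eu_1^s=\frac{\mathbb Eg_1^s}{\mathbb E|g|^s}=\frac{(s-1)!!}{d(d+2)\cdots(d+s-2)}. \tag{4}$$

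Also $(s/2e)^{s/2}\le(s/2)!\le(s-1)!!\le s^{s/2}$. For fixed $x\in\mathbb R^d$, rotation invariance now gives

$$\|\langle x,g\rangle\|_s\lesssim\sqrt s\,|x|,\qquad \|\langle x,u\rangle\|_s\lesssim\sqrt{s/d}\,|x|\qquad\text{for all }s\ge2, \tag{5}$$

where we round $s$ up to an even integer. In the other direction,

$$|x|\lesssim\sqrt{d/p}\;\|\langle x,u\rangle\|_p\qquad\text{if }p\le2d. \tag{6}$$

### A.2 Cross-Talk Bound

Fix $i\ne j$ and define the cross-talk matrix

$$R:=\sum_{t\notin\{i,j\}}\langle v_i-v_j,v_t\rangle\,k_tk_t^\top .$$

**Lemma A.1 (Cross-talk).** Assume $d\ge L$. Let $x,z$ be unit vectors, either fixed or jointly independent of $R$. Then

$$\|x^\top Rz\|_p\lesssim\sqrt{\frac pd}\cdot\frac{\sqrt F+p}{d},\qquad\qquad \|R\|_p\lesssim\frac{\sqrt F+p}{\sqrt d}.$$

*Proof.* **Sum over facts.** By conditioning, we may take $x,z$ fixed. Given $v_i$ and $v_j$, the summands of

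$$x^\top Rz=\sum_{t\notin\{i,j\}}\langle v_i-v_j,v_t\rangle\langle x,k_t\rangle\langle z,k_t\rangle$$

are independent. They are centered because $v_t$ is centered and independent of $k_t$. By Hölder's inequality and (5), each has $L_s$ norm $\lesssim(s/d)^{3/2}$. Lemma 3.2 with $\theta=3/2$ gives the first bound.

**Use a random direction.** Let $u$ be uniform on the sphere and independent of $R$. Apply (6) to the column $Re_\ell$, conditionally on $R$, and then use the first bound:

$$\|Re_\ell\|_p\lesssim\sqrt{d/p}\;\|u^\top Re_\ell\|_p\lesssim\frac{\sqrt F+p}{d}.$$

Combining the $d$ columns by (3) gives the second bound. ∎

### A.3 Margin Bound

**Theorem A.2 (Margin bound).** There is an absolute constant $C_1$ such that, if $d\ge L$ and $m\ge L^3$, then with probability at least $1-\delta/2$,

$$\max_{i\ne j}|\gamma_{ij}-1|\le C_1\left(\sqrt{\frac Ld}+\sqrt{\frac{FL}{d^3}}+\sqrt{\frac Lm}+\sqrt{\frac{FL}{md}}\right).$$

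*Proof.* Fix $i\ne j$ and let $M$ be as in Proposition 3.1. The hypotheses give $p\le2d$ and $p^3\le8m$.

**Sum over hidden units.** Condition on the embeddings, so that $M$ and $k_i$ are fixed. Using (5) for $b_r$, then (3), then (5) for $a_r$,

$$\|a_r^\top Mb_r\|_s\lesssim\sqrt s\,\|M^\top a_r\|_s\le\sqrt s\,\Big(\sum_\ell\|\langle Me_\ell,a_r\rangle\|_s^2\Big)^{1/2}\lesssim s\,|M|.$$

By Hölder's inequality and (5), each summand of (2) then has $L_s$ norm $\lesssim s^2|M|$. Centering at most doubles this. Lemma 3.2 with $\theta=2$ gives

$$\Big(\mathbb E_{A,G}\big|\gamma_{ij}-k_i^\top Mk_i\big|^p\Big)^{1/p}\lesssim|M|\,\frac{\sqrt{mp}+p^2}{m}\lesssim|M|\sqrt{\frac pm}. \tag{7}$$

**Separate the signal.** Let $\alpha:=\langle v_i,v_j\rangle$ and $\rho:=\langle k_i,k_j\rangle$. Then

$$M=(1-\alpha)(k_ik_i^\top-k_jk_j^\top)+R,\qquad k_i^\top Mk_i=(1-\alpha)(1-\rho^2)+k_i^\top Rk_i.$$

Since $|\alpha|,|\rho|\le1$, it follows that

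$$|M|\le4+|R|,\qquad |k_i^\top Mk_i-1|\le|\alpha|+|\rho|+|k_i^\top Rk_i|.$$

**Combine.** Average the $p$-th power of (7) over the embeddings. Since $k_i$ is independent of $R$, Lemma A.1 and (5) give

$$
\begin{aligned}
\|\gamma_{ij}-1\|_p&\lesssim\|\alpha\|_p+\|\rho\|_p+\|k_i^\top Rk_i\|_p+\sqrt{\frac pm}\,\big(1+\|R\|_p\big)\\
&\lesssim\sqrt{\frac pd}\left(1+\frac{\sqrt F+p}{d}\right)+\sqrt{\frac pm}\left(1+\frac{\sqrt F+p}{\sqrt d}\right).
\end{aligned}
$$

The terms $(p/d)^{3/2}$ and $\sqrt{p^3/(md)}$ are both $\lesssim\sqrt{p/d}$. The other four are those in the statement, with $p\le 2L$ in place of $L$. Markov's inequality and the union bound of Appendix A.1 finish the proof. ∎

### A.4 Auxiliary Result

*Proof of Lemma 3.2.* Here $p$ is any positive even integer. We may assume $\sigma=1$ and $n\ge1$. Let $S:=\sum_tX_t$ and $\lambda>0$. Expand $S^p$ by the multinomial theorem, and use $\mathbb EX_t=0$, $|\mathbb EX_t^s|\le s^{\theta s}$ and $s!\ge(s/e)^s$:

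$$\frac{\lambda^p\,\mathbb ES^p}{p!}=\sum_{s_1+\dots+s_n=p}\ \prod_{t=1}^n\frac{\lambda^{s_t}\,\mathbb EX_t^{s_t}}{s_t!}\le\Big(1+\sum_{s=2}^p(e\lambda s^{\theta-1})^s\Big)^n.$$

Choose $1/\lambda:=2e\big(\sqrt{n/p}+p^{\theta-1}\big)$. For $2\le s\le p$ we have $2e\lambda s^{\theta-1}\le\min\{1,\,s\sqrt{p/n}\}$, and so

$$(e\lambda s^{\theta-1})^s\le2^{-s}s^2\,p/n.$$

Since $\sum_{s\ge1}2^{-s}s^2=6$, we get $\lambda^p\,\mathbb ES^p/p!\le(1+6p/n)^n\le e^{6p}$. Hence

$$\|S\|_p\le e^6p/\lambda=2e^7\big(\sqrt{np}+p^\theta\big).\qquad∎$$

### A.5 Noisy Queries

Let $Q_i$ be the set of queries for fact $i$. We assume the Lipschitz condition

$$|K(k_t,q)-K(k_t,k_i)|\le\Lambda\,|q-k_i|\qquad\text{for all }t,i\text{ and all }q\in Q_i, \tag{8}$$

in either of two settings:

- **(a) Given queries.** $Q_i=\{q_i\}$ with $|q_i-k_i|\le\varepsilon$, and the queries, keys and features are jointly independent of the values.
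- **(b) Worst-case queries.** $Q_i$ is the whole ball of radius $\varepsilon$ about $k_i$.

The numbers $\Lambda$ and $\varepsilon$ may depend on the keys and features. Setting (a) is the one treated by Garcia et al. The independence is implicit in their proof, which holds the kernel increments fixed while averaging over the values. In setting (b), a query may be chosen with full knowledge of the values.

**Theorem A.3 (Noisy margin).** There is an absolute constant $C_2$ such that the following holds. Assume $FL\ge d$ and (8), in setting (a) or (b). Then with probability at least $1-\delta/2$,

$$|\gamma_{ij}(q)-\gamma_{ij}|\le C_2\,\Lambda\varepsilon\sqrt{FL/d}\qquad\text{for all }i\ne j\text{ and all }q\in Q_i.$$

*Proof.* Fix $i\ne j$. Put $\eta:=\Lambda\varepsilon$, $y_t:=\langle v_i-v_j,v_t\rangle$ and $\Delta_t(q):=K(k_t,q)-K(k_t,k_i)$. Then

$$\gamma_{ij}(q)-\gamma_{ij}=\sum_ty_t\Delta_t(q),\qquad |\Delta_t(q)|\le\eta\ \text{ for }q\in Q_i.$$

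The terms $t=i,j$ contribute at most $4\eta\le4\eta\sqrt{FL/d}$. From now on, sums run over $t\notin\{i,j\}$, and we condition on everything except those $v_t$.

**Expand a trace.** The $y_t$ are independent and symmetric. By (4), each of their mixed moments is nonnegative and at most the corresponding moment of i.i.d. $N(0,4/d)$ variables. So for fixed symmetric $n\times n$ matrices $D_t$ with $\|D_t\|_{\mathrm{op}}\le2\eta$,

$$
\begin{aligned}
\mathbb E\Big\|\sum_ty_tD_t\Big\|_{\mathrm{op}}^p&\le\sum_{t_1,\dots,t_p}\mathbb E[y_{t_1}\cdots y_{t_p}]\operatorname{tr}(D_{t_1}\cdots D_{t_p})\\
&\le n(2\eta)^p\,(4F/d)^{p/2}(p-1)!!\ \le\ n\big(4\eta\sqrt{Fp/d}\big)^p.
\end{aligned}
$$

**Setting (a).** Take $n=1$ and $D_t=\Delta_t(q_i)$.

**Setting (b).** The kernel is quadratic in the query, so $\Delta_t(k_i+\varepsilon z)=2\langle h_t,z\rangle+z^\top S_tz$ for a vector $h_t$ and a symmetric matrix $S_t$. This function is bounded by $\eta$ in absolute value on the unit ball, and hence so are its odd and even parts. Thus $|h_t|\le\eta/2$ and $\|S_t\|_{\mathrm{op}}\le\eta$. The matrices

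$$D_t:=\begin{pmatrix}0&h_t^\top\\ h_t&S_t\end{pmatrix}$$

satisfy $\|D_t\|_{\mathrm{op}}\le2\eta$, and $\Delta_t(k_i+\varepsilon z)$ is the quadratic form of $D_t$ at $(1,z)$. Therefore

$$\sup_{q\in Q_i}\Big|\sum_ty_t\Delta_t(q)\Big|\le2\,\Big\|\sum_ty_tD_t\Big\|_{\mathrm{op}}.$$

Here $n=d+1\le2FL\le e^{2L}$, so $n^{1/p}\le e^2$.

**Combine.** In both settings, $\sup_{q\in Q_i}|\gamma_{ij}(q)-\gamma_{ij}|$ has conditional $L_p$ norm $\lesssim\eta\sqrt{FL/d}$. Apply Markov's inequality conditionally, and take a union bound over pairs. ∎

**Theorem A.4 (Noise-robust capacity).** For each $c_0\in(0,1)$ there are constants $c,C>0$, depending only on $c_0$, such that the following holds. If

$$d\ge CL,\qquad m\ge CL^3,\qquad F\le c\,\min\Big\{\frac{d^3}L,\frac{md}L\Big\}, \tag{9}$$

then $\gamma_{\min}\ge c_0$ with probability at least $1-\delta/2$. If moreover the hypotheses of Theorem A.3 hold and

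$$\Lambda\varepsilon\le\frac{c_0}{2C_2}\sqrt{\frac d{FL}}, \tag{10}$$

then with probability at least $1-\delta$ we have $\gamma_{ij}(q)\ge c_0/2$ for all $i\ne j$ and all $q\in Q_i$.

The least width allowed by (9) gives $W=\Theta(FL+dL^3)$. This is $\Theta(F\log(F/\delta))$ whenever $F\gtrsim dL^2$.

*Proof.* Take $C:=\big(4C_1/(1-c_0)\big)^2+1$ and $c:=1/C$. Under (9), each of the four terms in Theorem A.2 is at most $C^{-1/2}$, so $\gamma_{\min}\ge1-4C_1C^{-1/2}\ge c_0$. Under (10), Theorem A.3 shows that noise costs at most $c_0/2$. A union bound gives the second claim. The least allowed width is $m=\lceil C\max\{L^3,FL/d\}\rceil$, and $W=3md$. ∎

**Remark A.5 (Comparison with the original statement).** Theorem A.4 is the formal version of Theorem 5.2 of Garcia et al., which is the last corollary of their Appendix B.10. Conditions (9) and (10) are theirs. Four details deserve mention.

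1. Their corollary is stated on the range (9), but the margin theorem it invokes also assumes $m\le d^2/L$ and $F\ge2L$. Theorem A.2 covers all of (9).
2. The condition $F\gtrsim dL^2$ for the parameter count is implicit there too, since it follows from $m\ge L^3$ and $md\asymp FL$.
3. The condition $FL\ge d$ is a hypothesis of the noisy-margin bound that their corollary invokes, and it cannot be dropped. Fix $F=2$ and $\delta$, let $d,m\to\infty$, and take $q_1=q_2=k_1$. With probability tending to one, $\Lambda\varepsilon=O(1)$ and (10) holds. Yet $\gamma_{12}(q_1)=-\gamma_{21}(q_2)$, so the two margins cannot both be positive.
4. Their informal statement describes $\Lambda$ as a Lipschitz constant of the MLP, while their formal one uses the kernel, as in (8). Under the informal reading, Cauchy–Schwarz gives $|\gamma_{ij}(q)-\gamma_{ij}|\le2\Lambda\varepsilon$ for every query within $\varepsilon$ of $k_i$. Taking $C_2\ge2$, the theorem holds under that reading as well.
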